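\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Top}{\mathrm{top}}
\newcommand{\E}{\mathbb{E}}

\title{A precision threshold for sufficient reasons of decision trees under arbitrary background distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $\delta$-sufficient reasons for decision trees when the features outside the reason are copied from a sample of an arbitrary background distribution on $\{0,1\}^n$. Suppose that a small reason of precision close to $1$ exists, and that it takes $N$ points to collect probability $\gamma$. For bounded $N$, an equally small reason of precision close to $\gamma$ can be found in randomized polynomial time. Our main result is a converse for every efficiently samplable distribution with $N\ge n^{\Omega(1)}$: unless $NP\subseteq BPP$, no constant precision above $\gamma$ can be achieved in polynomial time, even with a reason that is larger by a factor $n^{\Omega(1)}$. For reasons defined by conditioning, we prove NP-hardness of approximation under every distribution in which the probability of each feature, given the others, is bounded away from $0$ and $1$.
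\end{abstract}

\section{Introduction}

A natural way to justify a decision of a classifier is to point at a few features that already settle the outcome. For a model $\mathcal{M}\colon\{0,1\}^n\to\{0,1\}$ and an input $x$, a set $S$ of coordinates is called a \emph{sufficient reason}~\cite{shih} if no change of $x$ outside $S$ affects the value of $\mathcal{M}$. Such sets tend to be large, and Barcel\'o et al.~\cite{barcelo} proved that finding a smallest one is NP-hard already for decision trees. It has therefore become common to tolerate some error~\cite{waldchen,izza,blanc}. One keeps the features in $S$ and redraws the others at random. The probability that the output stays the same is the \emph{precision} of $S$, and $S$ is a \emph{$\delta$-sufficient reason} if its precision is at least $\delta$.

The complexity of this notion has been studied mostly for uniformly random features. W\"aldchen et al.~\cite{waldchen} proved that for Boolean circuits, the minimum size of a $\delta$-sufficient reason is NP-hard to approximate within a factor $n^{1-\varepsilon}$. Arenas et al.~\cite{arenas} proved that the exact problem is NP-hard for decision trees. Kozachinskiy~\cite{koz} then obtained strong inapproximability for decision trees. Unless SAT has a quasi-polynomial time algorithm, one cannot tell in polynomial time whether some $n^\varepsilon$ features give precision $1-\varepsilon$, or precision $\varepsilon$ requires $n-n^\varepsilon$ features. Linear models behave differently: for them, a small slack in precision makes the problem tractable~\cite{linear}.

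Real features are neither uniform nor independent. Does the difficulty come from decision trees, or from the uniform distribution? The problem certainly stays hard when the distribution is a part of the input. But a user has one particular distribution, which no reduction gets to choose, and may hope that its sparsity, clusters or correlations make explanations easier to find. We show that, for one of the two standard ways of redrawing features, the only property that can prevent hardness is the concentration of probability on few points.

Let $\mu$ be a distribution on $\{0,1\}^n$, called the \emph{background distribution}. Write $x\circ_S w$ for the vector that equals $x$ on $S$ and $w$ outside $S$. The precision of $S$ for $x$ under a decision tree $T$ is
\begin{equation}
\label{def}
\Pr_{w\sim\mu}\big[T(x\circ_S w)=T(x)\big].
\end{equation}
This is known as marginal, or interventional, removal of features~\cite{macdonald,janzing,covert}. The other standard way is conditioning, to which we return below. The two agree for product distributions of full support.

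Let $\Top_N(\mu)$ be the largest probability of a set of at most $N$ points. A few points can always be handled by exhaustive search.

\begin{proposition}
\label{easy}
There is a randomized algorithm that receives a decision tree $T$ with $s$ leaves, an input $x\in\{0,1\}^n$, numbers $k,N,\varepsilon$, and independent samples from $\mu$, and runs in time $(s+1)^N\cdot\mathrm{poly}(s,n,N,1/\varepsilon)$. If $x$ has a $\delta$-sufficient reason of size at most $k$, then with probability at least $9/10$ the algorithm finds a set of size at most $k$ and of precision at least $\delta-(1-\Top_N(\mu))-\varepsilon$.
\end{proposition}

This algorithm gives up on everything except the most likely points. Our main result says that, for every distribution, the remaining probability is enough to encode SAT.

\begin{theorem}
\label{main}
For every $\varepsilon\in(0,1)$ there exist a constant $C$ and a randomized algorithm as follows. The algorithm receives a CNF $\varphi$ of length $m\ge2$, integers $n,B$ with
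\[\max\{m^C,\log_2 n\}\le B\le n/3,\]
and independent samples from a distribution $\mu$ on $\{0,1\}^n$. In time polynomial in $n$, it outputs a decision tree $T$ over $n$ variables and an input $x$. For every $\mu$, with probability at least $9/10$:
\begin{itemize}
\item if $\varphi$ is satisfiable, then some set of size at most $B^\varepsilon$ has precision at least $1-\varepsilon$;
\item if $\varphi$ is unsatisfiable, then every set of size at most $B$ has precision less than $\Top_{B^C}(\mu)+\varepsilon$.
\end{itemize}
\end{theorem}

The reduction assumes nothing about $\mu$ and adds no features of its own. Together, the two statements locate a threshold.

\begin{corollary}
\label{threshold}
Fix $\gamma,\varepsilon>0$ with $\gamma+2\varepsilon<1$, and fix distributions $\mu_n$ on $\{0,1\}^n$ that can be sampled in time polynomial in $n$. Let $N(n)$ be the least $N$ such that $\Top_N(\mu_n)\ge\gamma$.
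\begin{enumerate}
\item[(a)] If an input to a tree with $s$ leaves has a $(1-\varepsilon)$-sufficient reason of size $k$, then a $(\gamma-2\varepsilon)$-sufficient reason of size at most $k$ can be found in randomized time $(s+1)^{N(n)}\cdot\mathrm{poly}(s,n,N(n))$.
\item[(b)] Assume that $N(n)\ge n^{\Omega(1)}$ and $NP\not\subseteq BPP$. Then for some $b>0$, no randomized polynomial-time algorithm distinguishes pairs $(T,x)$ having a $(1-\varepsilon)$-sufficient reason of size at most $n^{\varepsilon b}$ from pairs having no $(\gamma+\varepsilon)$-sufficient reason of size at most $n^b$. If $N(n)\ge n^{\omega(1)}$, these two sizes can be replaced by $n^\varepsilon$ and $n/3$.
\end{enumerate}
\end{corollary}

The running time in (a) is polynomial for bounded $N(n)$ and subexponential for $N(n)=n^{o(1)}$. Part (b) applies, with $\gamma$ as small as we like, to the empirical distribution of any data set with $n^{\Omega(1)}$ rows that are all distinct. It matters here that the model is a single tree. For tree ensembles and neural networks, a single background point already yields inapproximability~\cite{bassan}, while for one tree this case is easy.

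Let us now turn to conditioning, which is used, for example, in~\cite{wang}. The \emph{conditional precision} of $S$ is
\[\Pr_{z\sim\mu}\big[T(z)=T(x)\mid z_i=x_i\text{ for all }i\in S\big].\]
For this notion, Theorem~\ref{main} has no analogue without assumptions on $\mu$. Indeed, if $\mu$ is uniform on the words $1^i0^{n-i}$, then every conditioning is equivalent to a conditioning on at most two features, and the problem is easy. Still, a mild assumption suffices. Call $\mu$ \emph{$\beta$-balanced} if it has full support and each coordinate takes each value with probability at least $\beta$, given any values of the other coordinates. For instance, an arbitrary distribution becomes $\beta$-balanced after its coordinates are flipped independently with probability $\beta\le1/2$.

\begin{theorem}
\label{cond}
For all $\beta\in(0,1/2]$ and $\varepsilon\in(0,1)$ there exist a constant $C$ and a deterministic algorithm as follows. Given a CNF $\varphi$ of length $m\ge2$ and $n\ge m^C$, it constructs in time polynomial in $n$ a decision tree $T$ over $n$ variables such that, for $x=1^n$ and for every $\beta$-balanced $\mu$:
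\begin{itemize}
\item if $\varphi$ is satisfiable, then some set of size at most $n^\varepsilon$ has conditional precision at least $1-\varepsilon$;
\item if $\varphi$ is unsatisfiable, then every set of size at most $n-n^\varepsilon$ has conditional precision less than $\varepsilon$.
\end{itemize}
\end{theorem}

For the uniform distribution, this gives the theorem of~\cite{koz} under the assumption $P\neq NP$. As in~\cite{koz}, the input $x$ in our lower bounds is chosen by the reduction and is not drawn from $\mu$.

We build on two ideas from earlier work. From~\cite{koz} we take the idea that a tree can run a PCP verifier, using features outside $S$ as its random bits. From~\cite{waldchen} we take the encoding of a truth value by a block of features that is either fixed or left free. The new ingredient is a way to obtain, from an arbitrary distribution, randomness that a small set $S$ cannot control.

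Section~\ref{prelim} collects notation and standard tools. Section~\ref{inter} formulates the task of obtaining such randomness and derives Theorem~\ref{main} from its solution, which is given in Section~\ref{coinsproof}. Sections~\ref{easyproof} and~\ref{condproof} contain the remaining proofs.

\section{Preliminaries}
\label{prelim}

We write $[n]=\{1,\ldots,n\}$. If $u,v$ are binary words, possibly of different lengths, and both are defined on a set $W$ of positions, then $d_W(u,v)$ is the number of $i\in W$ with $u_i\neq v_i$.

Each inner node of a decision tree reads one variable and has one child for each of its two values. Each leaf carries an output. We will twice use the following operation, called \emph{patching} a tree at a point $x$. At the leaf reached by $x$, we attach a path that compares the remaining variables with $x$. It outputs $1$ if all of them agree with $x$, and the old output otherwise. This adds at most $n$ inner nodes, makes the value at $x$ equal to $1$, and changes no other value.

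\begin{proposition}[Hoeffding~\cite{hoeffding}]
\label{hoe}
Let $X$ be a sum of independent random variables $X_i\in[0,p_i]$. For every $\lambda>0$, each of the events $X\ge\E X+\lambda$ and $X\le \E X-\lambda$ has probability at most $\exp\{-2\lambda^2/\sum_ip_i^2\}$.
\end{proposition}

\begin{proposition}[PCP theorem~\cite{as,almss}]
\label{pcp}
There exist $\sigma\in(0,1)$ and a polynomial-time algorithm that turns a CNF $\varphi$ into a 3-CNF $\psi$ with the following properties. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least a fraction $\sigma$ of the clauses of $\psi$.
\end{proposition}

By duplicating some clauses and halving $\sigma$, we may assume that the number of clauses of $\psi$ is a power of two.

For a real function $f$ on the subsets of $[j]$, its Fourier coefficients are $\widehat f(V)=\E[f(W)\chi_V(W)]$, where $V\subseteq[j]$, the set $W\subseteq [j]$ is uniformly random, and $\chi_V(W)=(-1)^{|V\cap W|}$. We have $f=\sum_V\widehat f(V)\chi_V$ and $\sum_V\widehat f(V)^2=\E f^2$.

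\section{Intermediate problem}
\label{inter}

We would like a tree to check a few random clauses of $\psi$, with the choice of clauses determined by the leaf that the input reaches in an auxiliary tree $G$. The obstacle is that $S$ also affects the features read by $G$, and so it can steer the input toward convenient clauses. We allow $G$ to defend itself by declaring some leaves \emph{invalid}. An untouched sample should almost always reach a valid leaf, while no small $S$ should be able to concentrate much probability on a few valid leaves. For uniform bits, this is close to the extraction of randomness from bit-fixing sources~\cite{chor}. We need it for every distribution.

\begin{theorem}
\label{coins}
For every $\kappa\in(0,1)$ there exist an integer $c$ and a randomized algorithm as follows. Given an integer $B\ge2$ and independent samples from a distribution $\nu$ on $\{0,1\}^n$, it runs in time polynomial in $n$ and $B$. It outputs a uniformly distributed $x\in\{0,1\}^n$ and a decision tree $G$ whose leaves are marked valid or invalid.

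Call a leaf \emph{$S$-heavy} if $x\circ_Sw$ reaches it with probability greater than $B^{-3}$ for $w\sim\nu$. With probability at least $1-\kappa$, both of the following hold:
\begin{enumerate}
\item[(i)] a sample $w\sim\nu$ reaches an invalid leaf with probability at most $\kappa$;
\item[(ii)] for every $S$ of size at most $B$, the probability that $x\circ_Sw$ reaches a valid $S$-heavy leaf is at most $\Top_{B^c}(\nu)+\kappa$.
\end{enumerate}
\end{theorem}

We postpone the proof to Section~\ref{coinsproof} and first show how the theorem is used.

\begin{proof}[Theorem~\ref{coins} $\implies$ Theorem~\ref{main}]
Put $\kappa=\varepsilon/50$, and let $c$ be given by Theorem~\ref{coins}. Let $\psi$ be the 3-CNF from Proposition~\ref{pcp}, and let $M=m^{O(1)}$ be the number of its variables. Fix integer constants $h,t$ and a constant power of two $R$ such that
\[(1-\sigma)^h\le\kappa,\qquad 3h2^{-t}\le\kappa^2,\qquad R\ge\kappa^{-2}.\]
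Since $n\ge B\ge m^C\ge2^C$, a large enough integer $C$ ensures that
\begin{equation}
\label{large}
RtM\le B^\varepsilon,\quad RB^{2c}\le B^C,\quad 2^{2B^2}e^{-2\kappa^2B^3}\le\kappa,\quad e^{-n/18}\le\kappa^2.
\end{equation}

\medskip
\textbf{Construction of $T$.} Fix disjoint sets $J_1,\ldots,J_R\subseteq[n]$ of size $tM$, and let $J$ be a uniformly random one of them. Let $\nu$ be the marginal of $\mu$ on $[n]\setminus J$. Apply Theorem~\ref{coins} to $\nu$. This gives a tree $G$ and the coordinates of $x$ outside $J$. Choose the coordinates of $x$ in $J$ uniformly and independently of everything else.

Split $J$ into $M$ blocks of size $t$, one for each variable of $\psi$. An input $z$ encodes an assignment $\pi(z)$, in which a variable is true if and only if $z$ differs from $x$ somewhere in its block. To each valid leaf of $G$ we assign $h$ clauses of $\psi$, all chosen uniformly and independently.

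A tree $T_0$ first runs $G$. At an invalid leaf, it outputs $0$. At a valid leaf, it reads the blocks of the variables in the assigned clauses, and outputs $1$ if $\pi(z)$ satisfies all these clauses and $0$ otherwise. This multiplies the number of leaves by at most $2^{3ht}$. Finally, $T$ is $T_0$ patched at $x$. Thus $T(x)=1$, and the construction takes polynomial time.

\medskip
\textbf{The satisfiable case.} Fix a satisfying assignment of $\psi$, and let $S$ be the union of the blocks of its false variables. Then $|S|\le tM\le B^\varepsilon$. As $S\subseteq J$, the tree $G$ sees an untouched sample of $\nu$. By (i), with probability at least $1-\kappa$ over the construction, invalid leaves cost at most $\kappa$ in precision.

Now fix $w$ and all random choices except the coordinates of $x$ in $J$. This determines the leaf of $G$ and its clauses. In $\pi(x\circ_Sw)$, every false variable gets the right value, and every true variable gets a wrong value with probability $2^{-t}$. Hence the $\mu$-probability of being rejected by $T_0$ at a valid leaf has expectation at most $3h2^{-t}\le\kappa^2$. By Markov's inequality, it exceeds $\kappa$ with probability at most $\kappa$. So, with probability at least $1-2\kappa$, the precision of $S$ is at least $1-2\kappa$.

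\medskip
\textbf{The unsatisfiable case.} Let $|S|\le B$ and $z=x\circ_Sw$. Call a leaf of $G$ heavy if it is $(S\setminus J)$-heavy, and light otherwise. If $T(z)=1$, then $z=x$, or $z$ reaches a valid light leaf, or $z$ reaches a valid heavy leaf. We bound the probabilities of these three events for all $S$ simultaneously.

First, $z=x$ implies $d_{[n]}(w,x)\le n/3$. For a fixed $w$ and a uniform $x$, this has probability at most $e^{-n/18}\le\kappa^2$ by Proposition~\ref{hoe}. Hence, with probability at least $1-\kappa$, the set of all such $w$ has $\mu$-probability at most $\kappa$.

Second, fix $J,G,x$ and $S$, so that only the assigned clauses remain random. For a valid light leaf $\ell$, let $p_\ell$ be the probability over $w$ that $z$ reaches $\ell$. Let $X_\ell$ be the probability over $w$ that $z$ reaches $\ell$ and $\pi(z)$ satisfies the clauses of $\ell$. The random variables $X_\ell\in[0,p_\ell]$ are independent. Any fixed assignment satisfies $h$ random clauses with probability at most $\kappa$, so $\E X_\ell\le\kappa p_\ell$. This holds no matter how $\pi(z)$ is correlated with the leaf. Since $\sum_\ell p_\ell^2\le B^{-3}$, Proposition~\ref{hoe} gives
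\[\Pr\Big[\sum_\ell X_\ell\ge2\kappa\Big]\le e^{-2\kappa^2B^3}.\]
There are at most $(n+1)^B\le2^{2B^2}$ sets $S$, because $\log_2n\le B$. By~\eqref{large}, with probability at least $1-\kappa$, valid light leaves contribute less than $2\kappa$ to the acceptance probability of $T_0$ for every $S$.

Third, put $N=B^c$. By (ii), with probability at least $1-\kappa$, valid heavy leaves contribute at most $\Top_N(\nu)+\kappa$ for every $S$. We have to compare $\nu$ with $\mu$. For $a\in[R]$, choose a most likely set of at most $N$ points for the marginal of $\mu$ on $[n]\setminus J_a$, and let $H_a\subseteq\{0,1\}^n$ be its preimage under the projection. Thus $\Top_N(\nu)=\mu(H_a)$ when $J=J_a$. For $a\neq a'$, a point is determined by its projections to $[n]\setminus J_a$ and $[n]\setminus J_{a'}$, and so $|H_a\cap H_{a'}|\le N^2$. Therefore,
\[\mu(H_a)\le\Top_{RN^2}(\mu)+\mu\Big(H_a\setminus\bigcup_{a'\neq a}H_{a'}\Big).\]
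The sets in the last term are disjoint for different $a$, so this term exceeds $\kappa$ for at most $1/\kappa\le\kappa R$ values of $a$. Hence $\Top_N(\nu)\le\Top_{B^C}(\mu)+\kappa$ with probability at least $1-\kappa$.

Altogether, with probability at least $1-4\kappa\ge9/10$, every set of size at most $B$ has precision at most $\Top_{B^C}(\mu)+5\kappa<\Top_{B^C}(\mu)+\varepsilon$.
\end{proof}

Before proving Theorem~\ref{coins}, let us explain the plan. Fixing features can create agreements with $x$, but it cannot create disagreements. So a leaf is safe if the disagreements with $x$ on its path are, by themselves, an unlikely pattern under $\nu$. For a uniform $x$, the disagreements occupy a random half of the path. We thus need to understand words whose random half is often a likely pattern. Such words may carry all the probability. If $\nu$ is uniform on the unit vectors, then a random half misses the only unusual bit with probability $1/2$.

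We will see that this example is typical: such words lie within a \emph{constant} distance of a short list of centers. A tree of polynomial size can recognize the neighborhoods of the centers exactly. A second application of the same fact then limits the probability that a small $S$ can move to a few points of these neighborhoods.

\section{Proof of Theorem~\ref{coins}}
\label{coinsproof}

Put $\eta=\kappa^2/4$ and $q=3+\lceil2\log_2(1/\eta)\rceil$. A random \emph{odd cover} of $[j]$ is a tuple $(W_1,\ldots,W_q)$ in which $W_1,\ldots,W_{q-1}$ are independent uniform subsets of $[j]$, and $W_q$ is the complement of their symmetric difference. Every element of $[j]$ belongs to an odd number of these sets, and in particular to at least one. Intersecting a random odd cover of $[n]$ with $[j]$ gives a random odd cover of $[j]$.

The next lemma combines a standard density increment with the Fourier calculation from linearity testing~\cite{bchks}.

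\begin{lemma}
\label{cover}
Let $\mathcal{A}$ be a family that contains at least a fraction $\eta$ of the subsets of $[j]$ and is closed under taking subsets. Then there exists $I\subseteq[j]$ of size at most $q$ such that a random odd cover of $[j]$ satisfies
\[\Pr\big[W_a\setminus I\in\mathcal{A}\text{ for all }a\in[q]\big]\ge\eta^q/2.\]
\end{lemma}

\begin{proof}
Let $\rho(I)=\Pr[W\setminus I\in\mathcal{A}]$ for a uniform $W\subseteq[j]$. Start with $I=\varnothing$. As long as some $i$ satisfies $\rho(I\cup\{i\})>\frac32\rho(I)$, add it to $I$. This stops after at most $\log_{3/2}(1/\eta)\le q$ steps. For the final $I$, let $f(W)$ be the indicator of $W\setminus I\in\mathcal{A}$, and let $\rho=\E f\ge\eta$.

Take a nonempty $V\subseteq[j]$ and some $i\in V$. Since $f(W\setminus\{i\})\ge f(W\cup\{i\})$ for all $W$, we have
\[|\widehat f(V)|\le\tfrac12\E\big[f(W\setminus\{i\})-f(W\cup\{i\})\big]=\rho(I\cup\{i\})-\rho\le\rho/2.\]
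In an odd cover, $\chi_V(W_q)=(-1)^{|V|}\prod_{a<q}\chi_V(W_a)$. Expanding $f(W_q)$ and using $\sum_V\widehat f(V)^2=\rho$, we obtain
\[\E\prod_{a=1}^qf(W_a)=\sum_V(-1)^{|V|}\widehat f(V)^q\ge\rho^q-(\rho/2)^{q-2}\rho=\rho^q\Big(1-\frac{2^{2-q}}{\rho}\Big).\]
By the choice of $q$, we have $2^{2-q}\le\eta/2\le\rho/2$, and the lemma follows.
\end{proof}

For a distribution $\xi$ on $\{0,1\}^n$, a random \emph{$\xi$-mosaic} $p\in\{0,1\}^n$ is generated as follows. Independently draw $y^1,\ldots,y^q\sim\xi$ and an odd cover of $[n]$. For each $i$, set $p_i=y^a_i$, where $a$ is the first index with $i\in W_a$.

Let $u\in\{0,1\}^j$, where $0\le j\le n$. We say that $u$ is \emph{$(\xi,e,\theta)$-exposed} if at least a fraction $\eta$ of the sets $W\subseteq[j]$ satisfy
\begin{equation}
\label{exposed}
\Pr_{y\sim\xi}\big[d_W(y,u)\le e\big]\ge\theta.
\end{equation}

\begin{lemma}
\label{mosaic}
If $u\in\{0,1\}^j$ is $(\xi,e,\theta)$-exposed, then a random $\xi$-mosaic $p$ satisfies $d_{[j]}(p,u)\le q(e+1)$ with probability at least $(\eta\theta)^q/2$.
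\end{lemma}

\begin{proof}
The sets satisfying~\eqref{exposed} form a family closed under taking subsets. Let $I$ be given by Lemma~\ref{cover} for this family. With probability at least $\eta^q/2$, all the sets $W'_a=(W_a\cap[j])\setminus I$ satisfy~\eqref{exposed}. Given such a cover, with probability at least $\theta^q$ we have $d_{W'_a}(y^a,u)\le e$ for all $a$. In this case, $p$ differs from $u$ in at most $|I|+qe$ of the first $j$ positions.
\end{proof}

\medskip
\textbf{Construction of $G$ and $x$.} Put
\[\theta=\frac1{2B^3},\qquad L=\Big\lceil\frac2{\eta(\eta\theta)^q}\Big\rceil=O(B^{3q}).\]
Draw $L$ independent $\nu$-mosaics and call them \emph{centers}. A word $u\in\{0,1\}^j$ is \emph{close} if $d_{[j]}(u,p)\le q$ for some center $p$. Prefixes of close words are close.

On an input $z$, the tree $G$ reads $z_1,z_2,\ldots$ in this order, and stops as soon as the word read so far is not close. A leaf of this kind is called an \emph{exit}. If the whole input is close, $G$ ends in a \emph{central} leaf. We identify every leaf with the word read on the way to it. There are at most $L(n+1)^q$ close words of each length, so $G$ can be built in time polynomial in $n$ and $B$.

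Next, draw $x$ uniformly and independently of the centers. For an exit $u\in\{0,1\}^j$, define
\[D(u)=\{i\in[j]\mid u_i\neq x_i\},\qquad r(u)=\Pr_{y\sim\nu}\big[d_{D(u)}(y,u)=0\big].\]
Using fresh samples, estimate $r(u)$ for all exits $u$. By Proposition~\ref{hoe} and the union bound, polynomially many samples make all the estimates accurate to within $\theta/2$ with probability at least $1-\eta$. An exit is marked valid if its estimate is at most $3\theta/2$, and invalid otherwise. All central leaves are marked valid. When the estimates are accurate, every exit $u$ satisfies
\begin{equation}
\label{marks}
r(u)<\theta\implies u\text{ is valid}\implies r(u)\le B^{-3}.
\end{equation}

\medskip
\textbf{Untouched samples.} Let $Z_1$ be the $\nu$-probability of reaching an exit $u$ with $r(u)\ge\theta$. It is a function of the centers and of $x$. We claim that $\E Z_1\le2\eta$.

Fix $w\in\{0,1\}^n$. Let $u^*$ be its longest $(\nu,0,\theta)$-exposed prefix. It exists, since the empty word is exposed, and it does not depend on the centers or on $x$. By Lemma~\ref{mosaic}, the probability that $u^*$ is not close is at most
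\[\big(1-(\eta\theta)^q/2\big)^L\le e^{-1/\eta}\le\eta.\]
Fix any centers for which $u^*$ is close. If $w$ reaches an exit $u\in\{0,1\}^j$, then $u$ is longer than $u^*$, and hence $u$ is not $(\nu,0,\theta)$-exposed. Over the choice of $x$, the set $D(u)$ is a uniform subset of $[j]$. Therefore, $r(u)\ge\theta$ holds with probability less than $\eta$. Averaging over $w$ proves the claim.

By~\eqref{marks}, property (i) holds whenever the estimates are accurate and $Z_1\le\kappa$.

\medskip
\textbf{Heavy leaves.} Suppose that $x\circ_Sw$ reaches an exit $u$. On $D(u)$, this vector differs from $x$, so these coordinates were copied from $w$. Thus $d_{D(u)}(w,u)=0$, and $u$ is reached with probability at most $r(u)$. By~\eqref{marks}, if the estimates are accurate, no valid exit is $S$-heavy for any $S$. It remains to deal with central leaves.

Say that $w\in\{0,1\}^n$ is \emph{movable} if some center differs from $w$ in at most $q$ positions of the set $\{i\mid w_i=x_i\}$. On this set, $x\circ_Sw$ coincides with $w$, whatever $S$ is. So $x\circ_Sw$ can reach a central leaf only if $w$ is movable.

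Let $\xi$ be the distribution of a center chosen uniformly from our list. Let $F$ be the set of all $(\xi,q,1/L)$-exposed words of length $n$. This set depends only on the centers. By definition, $w\in F$ if and only if $w$ is movable for at least a fraction $\eta$ of all $x$. Hence, if $Z_2$ denotes the $\nu$-probability of the set of movable points outside $F$, then $\E Z_2\le\eta$.

The set $F$ may be large, but it has few points in any subcube $Q$ of dimension at most $B$. Indeed, consider the ball of radius $q(q+1)$ around a random $\xi$-mosaic. It always contains at most $(B+1)^{q(q+1)}$ points of $Q$. By Lemma~\ref{mosaic}, it contains each point of $F$ with probability at least $(\eta/L)^q/2$. Counting the expected number of points of $F\cap Q$ in the ball, we get
\begin{equation}
\label{count}
|F\cap Q|\le2(L/\eta)^q(B+1)^{q(q+1)}.
\end{equation}

Now take any $S$ of size at most $B$. There are at most $B^3$ leaves that are $S$-heavy. A central leaf specifies the whole input, so all $w$ for which $x\circ_Sw$ reaches it agree outside $S$. That is, they lie in one subcube of dimension at most $B$. By~\eqref{count}, the number of $w\in F$ for which $x\circ_Sw$ reaches an $S$-heavy central leaf is at most
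\[B^3\cdot2(L/\eta)^q(B+1)^{q(q+1)}\le B^c,\]
where $c$ depends only on $\kappa$. All other $w$ that lead to central leaves are movable points outside $F$. Thus $S$-heavy central leaves are reached with probability at most $\Top_{B^c}(\nu)+Z_2$. Since $Z_2$ does not depend on $S$, property (ii) holds whenever the estimates are accurate and $Z_2\le\kappa$.

By Markov's inequality, the probability that (i) or (ii) fails is at most $\eta+2\eta/\kappa+\eta/\kappa\le\kappa$. This proves Theorem~\ref{coins}.

\section{Proofs of Proposition~\ref{easy} and Corollary~\ref{threshold}}
\label{easyproof}

\begin{proof}[Proof of Proposition~\ref{easy}]
Let $\widehat\mu$ be the empirical distribution of $O(Nn/\varepsilon^2)$ samples. There are at most $(2^n+1)^N$ sets of at most $N$ points. By Proposition~\ref{hoe}, with probability at least $9/10$, the distributions $\mu$ and $\widehat\mu$ differ by at most $\varepsilon/4$ on all these sets. Assume that this is so. Let $A$ be a set of at most $N$ points with the largest $\widehat\mu(A)$. Then $\mu(A)\ge\Top_N(\mu)-\varepsilon/2$. For a set $S$ of coordinates, put
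\[A_S=\{w\in A\mid T(x\circ_Sw)=T(x)\}.\]

The algorithm tries all $(s+1)^{|A|}$ partial maps from $A$ to the leaves of $T$. Each map defines a candidate set. It consists of all coordinates in which some point of $A$ contradicts the path to the leaf assigned to it. Among the candidates of size at most $k$, the algorithm outputs one that maximizes $\widehat\mu(A_S)$.

Let $S^*$ be a $\delta$-sufficient reason of size at most $k$, so that $\mu(A_{S^*})\ge\delta-(1-\mu(A))$. Map every $w\in A_{S^*}$ to the leaf reached by $x\circ_{S^*}w$. The resulting candidate $S'$ is a subset of $S^*$. Moreover, $x\circ_{S'}w$ reaches the same leaf as $x\circ_{S^*}w$. Indeed, on $S'$ both vectors equal $x$, and outside $S'$ the point $w$ does not contradict the path. Hence $A_{S'}\supseteq A_{S^*}$. The output $S$ therefore has precision at least
\[\mu(A_S)\ge\mu(A_{S^*})-\varepsilon/2\ge\delta-(1-\Top_N(\mu))-\varepsilon.\qedhere\]
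\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
Part (a) is Proposition~\ref{easy} with $\delta=1-\varepsilon$ and $N=N(n)$. For (b), let $N(n)\ge n^{b_0}$ for all large $n$, where $0<b_0\le1$. Take $C\ge1$ from Theorem~\ref{main}, and put $b=b_0/(2C)$ and $B=\lfloor n^b\rfloor$. Given a CNF of length $m$, choose $n$ to be a large enough polynomial in $m$. Then the conditions of Theorem~\ref{main} hold and $B^C<N(n)$, which means that $\Top_{B^C}(\mu_n)<\gamma$. So an algorithm distinguishing the two cases would put SAT in $BPP$. If $N(n)\ge n^{\omega(1)}$, the same argument works with $B=\lfloor n/3\rfloor$.
\end{proof}

The precision of a given set can be estimated by sampling. Hence, under the assumptions of (b), it is also impossible to \emph{find} in polynomial time a set of size at most $n^b$ and precision at least $\gamma+2\varepsilon$ for all pairs $(T,x)$ of the first kind.

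\section{Proof of Theorem~\ref{cond}}
\label{condproof}

In this section, $z$ denotes a sample of $\mu$ conditioned on $z_i=1$ for all $i\in S$. We use only one property of it. Each coordinate outside $S$ takes each value with probability at least $\beta$, given any possible values of any other coordinates. This follows from the definition of a balanced distribution by averaging.

To choose clauses deterministically, we use extractors of linear degree. Their use for amplifying PCPs also comes from~\cite{zuckerman}.

\begin{proposition}[Zuckerman~\cite{zuckerman}]
\label{ext}
For all constants $\lambda,\zeta\in(0,1)$ and all large enough $l$, there is a polynomial-time computable function $\mathrm{Ext}\colon\{0,1\}^l\times[D]\to\{0,1\}^{\lfloor\lambda l/2\rfloor}$ with $D=O(l)$ and with the following property. If $u$ is uniform on a set of size at least $2^{\lambda l}$, and $i\in[D]$ is uniform and independent of $u$, then $\mathrm{Ext}(u,i)$ is within statistical distance $\zeta$ of the uniform distribution.
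\end{proposition}

Let $\psi$ be the 3-CNF from Proposition~\ref{pcp}, with $M$ variables and $2^g$ clauses. Put
\[\lambda=\frac\beta4\log_2\frac1{1-\beta},\qquad\tau=\frac{\beta^3\sigma}4,\]
and fix integer constants $R,t$ with $(1-\tau)^R\le\varepsilon/4$ and $3R(1-\beta)^t/\tau\le\varepsilon/2$. Apply Proposition~\ref{ext} with $\zeta=\sigma/2$ and with $l=O(\log m)$ so large that
\[\lfloor\lambda l/2\rfloor\ge g,\qquad e^{-\beta^2l/2}\le\varepsilon/2,\qquad R2^{-\lambda l}\le\varepsilon/4.\]
The first $g$ bits of $\mathrm{Ext}(u,i)$ name a clause. In this way, each $u\in\{0,1\}^l$ gets a list of $D$ clauses, possibly with repetitions. Call $u$ \emph{misleading} for an assignment if this assignment violates less than a fraction $\sigma/2$ of the list. If $\varphi$ is unsatisfiable, then every assignment has fewer than $2^{\lambda l}$ misleading words, since otherwise these words would contradict Proposition~\ref{ext}.

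\medskip
\textbf{Construction of $T$.} Choose $C$ so that $n\ge m^C$ implies $l+RtM\le n^\varepsilon$ and $(1-\beta)^{n^\varepsilon}\le\varepsilon/4$. Reserve $l$ coordinates for a word $u$. Reserve also $R$ disjoint groups of further coordinates, each with one block of size $t$ for every variable of $\psi$. Group $a$ encodes an assignment $\pi_a(z)$, in which a variable is true if and only if its block contains a zero.

A tree $T_0$ reads $u$ and outputs $0$ if $u$ has fewer than $\beta l/2$ zeros. Otherwise, in every group, it reads the blocks of the variables that occur in the list of $u$. Group $a$ \emph{fails} if $\pi_a(z)$ violates at least a fraction $\tau$ of this list. The tree outputs $1$ if no group fails, and $0$ otherwise. Its depth is at most $l+3RtD=O(\log m)$, so it can be built in polynomial time. Let $T$ be $T_0$ patched at $1^n$.

\medskip
\textbf{The satisfiable case.} Fix a satisfying assignment of $\psi$. Let $S$ consist of the blocks of its false variables in all groups, so that $|S|\le n^\varepsilon$. The number of zeros in $u$ stochastically dominates a binomial random variable with parameters $l$ and $\beta$. By Proposition~\ref{hoe}, it is below $\beta l/2$ with probability at most $e^{-\beta^2l/2}\le\varepsilon/2$.

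Now condition on $u$. False variables are always read correctly, and a true variable is misread in a given group with probability at most $(1-\beta)^t$. So, in each group, the expected violated fraction of the list is at most $3(1-\beta)^t$. By Markov's inequality and the union bound, some group fails with probability at most $3R(1-\beta)^t/\tau\le\varepsilon/2$. Hence the conditional precision of $S$ is at least $1-\varepsilon$.

\medskip
\textbf{The unsatisfiable case.} Take any $S$ of size at most $n-n^\varepsilon$. For $a\in[R]$, let $\alpha_a$ be the assignment in which a variable is false if and only if its block in group $a$ is contained in $S$.

A particular word with at least $\beta l/2$ zeros appears as $u$ with probability at most $(1-\beta)^{\beta l/2}=2^{-2\lambda l}$. Therefore, the probability that $u$ has at least $\beta l/2$ zeros and is misleading for some $\alpha_a$ is at most $R2^{-\lambda l}\le\varepsilon/4$.

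Condition on a value of $u$ that is not misleading for any $\alpha_a$, and on the contents of the groups $1,\ldots,a-1$. Consider a clause violated by $\alpha_a$. Its variables that are false in $\alpha_a$ are false in $\pi_a(z)$ as well. For each of its other variables, pick a coordinate outside $S$ in the corresponding block. These at most three coordinates are all zero with probability at least $\beta^3$, and then $\pi_a(z)$ violates the clause. So the fraction of the list violated by $\pi_a(z)$ has expectation at least $\beta^3\sigma/2=2\tau$. As this fraction never exceeds $1$, group $a$ fails with probability at least $\tau$. Consequently, for such $u$, no group fails with probability at most $(1-\tau)^R\le\varepsilon/4$.

Finally, $z=1^n$ has probability at most $(1-\beta)^{n-|S|}\le\varepsilon/4$. In total, the conditional precision of $S$ is at most $3\varepsilon/4<\varepsilon$. This proves Theorem~\ref{cond}.

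\end{document}
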